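# Restricted Isometry of Sparse Toeplitz and Circulant Measurement Matrices: Sharp Column Weight at Polynomial Sizes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sparse Toeplitz and circulant matrices with entries $0,\pm1$ are cheap to store and apply, but existing proofs of the Restricted Isometry Property (RIP) require more nonzero entries than unstructured matrices need. Yue, Luo and Li stated the RIP of order $K=O(\sqrt{H/\ln(NW)})$ for a matrix with $N$ columns and $W$ block rows generated by $H$ random signs. We prove it with distortion $\delta$ for $K\le\delta H/100$, which is the best possible order. We assume uniform block shifts, and that $H$, the generator length and $W$ exceed $\delta^{-2}$, $\delta^{-2}K$ and $\delta^{-1}K+\delta^{-2}$, respectively, by polylogarithmic factors. The same method shows that a random sparse $M\times N$ Toeplitz or partial circulant matrix has the RIP with mean column weight $10\delta^{-1}K\ln(N/K)/\ln(M/K)$, provided that this weight and $M/K$ exceed $\delta^{-2}$ by polylogarithmic factors. Finally, let $\delta$ be fixed, $M=K^{\mu+o(1)}$ and $N=K^{\nu+o(1)}$, where $1<\mu<\nu$ and $(\nu-1)/(\mu-1)$ is not an integer. The required weight is then $(1+o(1))\lfloor(\nu-1)/(\mu-1)\rfloor K/\delta$, and no real matrix with unit columns has a smaller leading constant.

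**Keywords:** compressed sensing, Toeplitz matrix, circulant matrix, sparse measurement matrix, restricted isometry property

## 1 Introduction

Compressed sensing [1, 2] recovers a signal of length $N$ with $K$ nonzero entries from $M\ll N$ linear measurements. Stable recovery is guaranteed when the measurement matrix has the RIP, that is, when it preserves the squared length of sparse vectors up to a factor $1\pm\delta$.

Two features make a measurement matrix inexpensive. A Toeplitz or circulant structure reduces storage. A small *column weight*, meaning the number of nonzero entries in a column, reduces the work per signal entry. This paper asks whether imposing the structure forces a larger column weight.

For dense random Toeplitz matrices and fixed $\delta$, Haupt, Bajwa, Raz and Nowak [3] obtained the RIP with $O(K^2\ln N)$ rows from the Gerschgorin theorem. Rauhut, Romberg and Tropp [4] lowered the exponent of $K$ to $3/2$. Krahmer, Mendelson and Rauhut [5] showed that $O(\delta^{-2}K\ln^2K\ln^2N)$ rows suffice, and one logarithm can be saved when the rows are chosen at random [6]. For sparse generators, Yue, Luo and Li [7] proposed a block matrix built from $H$ random signs. Their main result, Lemma 5, is also based on the Gerschgorin theorem and asserts the RIP for $K\le C_2\sqrt{H/\ln(NW)}$. The strongest bound we know for sparse random convolutions follows from the chaos inequality of [5] by conditioning on the support (Lemma 3 below). It needs column weight $\delta^{-2}K$ times a power of $\ln N$.

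More is known for matrices with independent columns. The sparse Johnson–Lindenstrauss transforms of Kane and Nelson [8], with the trade-off of Cohen [9] (see also [10]), give weight $O(\delta^{-1}p/\ln(\delta^2M/p))$, where $p=K\ln(eN/K)$. Improving on Chandar [11], Nelson and Nguyen [12, Theorem 13] proved a lower bound of this order for small constant $\delta$ and $M<N/(64\log^3N)$. These results do not determine the leading constant.

This paper proves an estimate for the Gram matrix of a sparse random convolution whose main term has no logarithmic loss (Theorem 1). It has three consequences.

1. For the matrix of [7] with uniform shifts and sufficiently large dimensions, the admissible sparsity is linear in $H$ (Theorem 2). Linear growth is optimal, and a hypothesis on $W$, absent from [7], is necessary (Proposition 1).
2. Sparse Toeplitz and partial circulant matrices have the RIP with mean weight $10\delta^{-1}K\ln(N/K)/\ln(M/K)$, once this weight and $M/K$ are at least $\delta^{-2}$ times a power of $\ln N$ (Theorem 3). In this range no matrix does better by more than a constant factor, provided $\delta\le1/3$, $K\ge16\ln N$ and $N\ge64M/\delta$ (Theorem 4).
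3. If $M=K^{\mu+o(1)}$ and $N=K^{\nu+o(1)}$, where $1<\mu<\nu$ and $(\nu-1)/(\mu-1)$ is not an integer, we determine the least column weight of an RIP matrix with unit columns and fixed $\delta$, including the leading constant. Random sparse Toeplitz matrices attain it asymptotically (Theorem 5). To our knowledge, this constant was not known even without structure.

The proof uses Maurey's sampling method, as applied to the RIP in [13, 5], and chaining with two distances [15]. Removing a few overloaded rows follows an idea from the spectral analysis of sparse random graphs [14]. The lower bound refines the pigeonhole argument of [12].

## 2 Construction of Sparse Toeplitz/Circulant Matrices

**Definition 1:** Let $G$ be a product of at most two finite cyclic groups, and let $0<\rho\le1$. A *generator* is a random vector $\xi=(\sigma_t\eta_t)_{t\in G}$ in which all the variables are independent, each $\sigma_t$ is a uniform sign, and $\eta_t\in\{0,1\}$ satisfies $\Pr(\eta_t=1)\le\rho$. Fix $\Omega,\Gamma\subset G$ with $|\Omega|\le M\le|G|$ and $|\Gamma|=N$. The *sparse convolution matrix* and its weight parameter are

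$$\mathbf X=(\xi_{i-j})_{i\in\Omega,\ j\in\Gamma},\qquad d=\rho M. \tag{1}$$

The matrix is *homogeneous* if $|\Omega|=M$ and $\Pr(\eta_t=1)=\rho$ for all $t$. In that case $d$ is the mean column weight.

Two intervals in $\mathbb Z_{M+N}$ give a Toeplitz matrix. The choice $G=\Gamma=\mathbb Z_N$ gives a partial circulant matrix with any prescribed rows. Two cyclic factors give block Toeplitz or block circulant matrices with Toeplitz or circulant blocks. In these examples $\ln|G|=O(\ln N)$ when $M\le N$.

The matrix of [7] uses one short generator in all its blocks.

**Definition 2:** Let $3\le H\le l\le m$, $n=m+l-1$ and $W\le L$. Let $a=(a_0,\dots,a_{l-1})$ have exactly $H$ nonzero entries, which are independent uniform signs. They occupy the two end positions and a uniformly random set of $H-2$ other positions. Put

$$\mathbf A=\begin{bmatrix}a_0&a_1&\cdots&a_{l-1}&&0\\&\ddots&\ddots&&\ddots&\\0&&a_0&a_1&\cdots&a_{l-1}\end{bmatrix}\in\mathbb R^{m\times n}. \tag{2}$$

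For $c\in\mathbb Z_n$, let column $j$ of $\mathbf A^c$ be column $j+c\pmod n$ of $\mathbf A$. Let the shifts $c_s$ be uniform on $\mathbb Z_n$, independent of each other and of $a$. The *shifted block matrix* is

$$\mathbf\Phi=\sqrt{\frac{n}{mHW}}\ \big(\mathbf A^{c_{p-q}}\big)_{1\le p\le W,\ 1\le q\le L}. \tag{3}$$

It has $N=nL$ columns. The index $p-q$ is read in $\mathbb Z$ for the Toeplitz version and in $\mathbb Z_L$ for the circulant version.

Two conventions differ from [7]. The shifts here range over all $n$ cyclic positions, whereas [7] draws them from $(0,L]$. We also include the factor $\sqrt{n/m}$, without which the mean squared column norm would be $m/n$.

## 3 RIP Conditions of the Two Families

### 3.1 Proof Method Based on Sampling and Heavy Translates

**Definition 3:** A vector is $K$-sparse if it has at most $K$ nonzero entries. The restricted isometry constant $\delta_K(\mathbf\Psi)$ is the least $\delta$ such that

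$$(1-\delta)\|x\|_2^2\le\|\mathbf\Psi x\|_2^2\le(1+\delta)\|x\|_2^2$$

for all $K$-sparse $x$. For a matrix $\mathbf X$ with squared column norms $D_j$, put

$$\beta_K(\mathbf X)=\max\Big\{\Big|\|\mathbf Xx\|_2^2-\sum_jD_jx_j^2\Big|:\ x\text{ is }K\text{-sparse},\ \|x\|_2\le1\Big\}.$$

Separating the diagonal and off-diagonal parts of the Gram matrix gives

$$\delta_K(\mathbf X/\sqrt d)\le\max_j|D_j/d-1|+\beta_K(\mathbf X)/d. \tag{4}$$

The Gerschgorin bound on $\beta_K$ ignores cancellation. Chaining uses cancellation but loses logarithmic factors. We therefore split the off-diagonal sum in two. Only a few translates of the support of $\xi$, or of its reflection, can contain a large part of the support of $x$. Their contribution is bounded by counting. The rest is small enough to absorb the logarithms lost in chaining.

We need two lemmas. Throughout, $C$ denotes an absolute constant that may change from line to line.

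**Lemma 1:** Let $s\ge1$.

(a) If $Y_i$ are independent and centered, $|Y_i|\le y$ and $\sum_i\mathrm E|Y_i|^2\le v$, then $|\sum_iY_i|\le C(\sqrt{vs}+ys)$ with probability at least $1-e^{-s}$.

(b) Suppose a finite family of events splits into $q$ classes, each consisting of independent events. The number $Y$ of events that occur satisfies $Y\le2\mathrm EY+qs$ with probability at least $1-qe^{-s}$.

Part (a) is Bernstein's inequality [16, Theorem 2.8.4]. For (b), the count $Y'$ in one class satisfies $\mathrm Ee^{Y'}\le e^{2\mathrm EY'}$, and Markov's inequality applies.

For a bounded subset $\mathcal A$ of a finite-dimensional normed space, let $\mathcal N(\mathcal A,t)$ be its covering number at radius $t$, and put

$$I(\mathcal A)=\sup_{v\in\mathcal A}\|v\|+\int_0^\infty\sqrt{\ln\mathcal N(\mathcal A,t)}\,dt.$$

**Lemma 2:** Let $\sigma$ be a vector of independent uniform signs and let $s\ge1$. Each of the following holds with probability at least $1-e^{-s}$.

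(a) For a set $\mathcal A$ of vectors with the Euclidean norm, $\sup_{v\in\mathcal A}|\langle\sigma,v\rangle|\le Cs\,I(\mathcal A)$.

(b) For a set $\mathcal A=-\mathcal A$ of matrices with the operator norm,

$$\sup_{V\in\mathcal A}\big|\|V\sigma\|_2^2-\|V\|_F^2\big|\le Cs\,I(\mathcal A)\Big(I(\mathcal A)+\sup_{V\in\mathcal A}\|V\|_F\Big).$$

Part (a) follows from Dudley's inequality [16, Theorem 8.1.6]. Part (b) follows from Theorem 1.4 and inequality (2.1) of [5].

### 3.2 The Off-diagonal Estimate

**Theorem 1:** There is an absolute constant $C_0$ with the following property. Let $\mathbf X$ be as in Definition 1. Let $0<\varepsilon\le1$, $\lambda\ge\max\{2,\ln|G|\}$ and $(\lambda/\varepsilon)^{C_0}\le\Lambda\le K\le d$. With probability at least $1-e^{-\lambda}$, every integer $r\ge1$ satisfies

$$\beta_K(\mathbf X)\le(r+\varepsilon)K+\Lambda\min\{K,\ N(\Lambda\rho)^{r+1}\}+\Lambda d\sqrt{K/M}. \tag{5}$$

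The proof has five steps. We write $y\lessapprox z$ for $y\le\lambda^Cz$. Since $\lambda\ge2$, this notation absorbs absolute constants. Note that $d\sqrt{K/M}=\sqrt{\rho Kd}$.

Let $R$ be a power of two, to be chosen in Step 5, with $R\ge100\lambda^2$ and $K\ge R^6$. The exponents hidden in $\lessapprox$ never depend on $R$. Let $\tau$ be the power of two with $12K\lambda^2/R\le\tau<24K\lambda^2/R$, and put $b=\sqrt{K\tau}$. Then

$$R^5\le K/R\le\tau\le K,\qquad \tau\le b\le5K\lambda/\sqrt R. \tag{6}$$

The group $G$ has at most $e^{2R\lambda}$ subsets of size at most $R$.

Let $\Sigma$ be the set of $K$-sparse vectors in $\mathbb R^G$ that are supported in $\Gamma$ and have Euclidean norm at most $1$. Let $\Sigma'$ be the set of all $2K$-sparse vectors in $\mathbb R^G$ with Euclidean norm at most $2$. Write $y_S$ for the restriction of $y$ to $S$. Define

$$\|x\|_*=\max_\chi\Big|\sum_jx_j\chi(j)\Big|,$$

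where $\chi$ ranges over the characters of $G$. Then $\|x\|_2\le\|x\|_*\le\|x\|_1$, and convolution satisfies $\|x*y\|_2\le\|x\|_*\|y\|_2$.

**Step 1: Sampling.** Let $x\in\Sigma'$ be nonzero, with support $S$. Choose $j\in S$ with probability

$$p_j=\frac12\Big(\frac{x_j^2}{\|x\|_2^2}+\frac1{|S|}\Big).$$

Round $x_j/p_j$ at random and without bias to an adjacent integer $z$, and put $Z=ze_j$. For $x=0$ put $Z=0$. Since $p_j\ge|x_j|/(\|x\|_2\sqrt{|S|})$ and $p_j\ge x_j^2/8$,

$$\mathrm EZ=x,\qquad|z|\le4\sqrt K,\qquad\mathrm EZ_j^2\le x_j^2/p_j+p_j\le9\quad(j\in S).$$

A *$k$-sample* $x'$ of $x$ is the average of $k$ independent copies of $Z$. It is supported in $S$, and $\|x'\|_1\le4\sqrt K$. The $k$-samples of all vectors in $\Sigma'$ take at most $(9\sqrt K|G|)^k\le e^{3k\lambda}$ values in total.

For fixed $y\in\mathbb C^G$ we have $\mathrm E|\langle Z,y\rangle|^2\le9\|y_S\|_2^2$. By Lemma 1(a), with probability at least $1-e^{-20\lambda}$,

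$$|\langle x'-x,y\rangle|\lessapprox\frac{\|y_S\|_2}{\sqrt k}+\frac{\sqrt K\,\|y_S\|_\infty}{k}. \tag{7}$$

Applying this to all characters gives, with probability at least $1-e^{-19\lambda}$,

$$\|x'-x\|_*\lessapprox\sqrt{K/k}. \tag{8}$$

Hence every subset of $\Sigma'$ contains a net of at most $e^{3k\lambda}$ points with radius $\lessapprox\sqrt{K/k}$ in the norm $\|\cdot\|_*$.

In this norm $\Sigma'$ has radius at most $3\sqrt K$, and the nets give $\ln\mathcal N(\Sigma',t)\lessapprox K/t^2$ for $1\le t\le3\sqrt K$. For $t<1$, the volume bound on each support gives $\mathcal N(\Sigma',t)\le(C|G|\sqrt K/t)^{2K}$. Therefore

$$I(\Sigma')\lessapprox\sqrt K. \tag{9}$$

**Step 2: Bounds with logarithmic losses.**

**Lemma 3:** Let $\alpha$ be a generator and put $D_j=\sum_{i\in\Omega}\alpha_{i-j}^2$ for $j\in G$. With probability at least $1-e^{-10\lambda}$, all $u,v\in\Sigma'$ satisfy

$$\Big|\|(\alpha*u)_\Omega\|_2^2-\sum_jD_ju_j^2\Big|\lessapprox\sqrt{Kd}, \tag{10}$$

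$$\|(\alpha*u)_\Omega\|_2\lessapprox\sqrt d,\qquad|\langle v,\alpha*u\rangle|\lessapprox\sqrt K. \tag{11}$$

*Proof.* We use Lemmas 1 and 2 with $s=20\lambda$. Lemma 1(a) gives $D_j\lessapprox d$ for all $j$. Condition on a support of $\alpha$ with this property.

The matrix $V_u=(u_{i-t}|\alpha_t|)_{i\in\Omega,t\in G}$ is linear in $u$ and satisfies

$$V_u\sigma=(\alpha*u)_\Omega,\qquad\|V_u\|\le\|u\|_*,\qquad\|V_u\|_F^2=\sum_jD_ju_j^2\lessapprox d.$$

Lemma 2(b), (9) and $K\le d$ give (10), and hence the first part of (11).

Put $\tilde u_j=u_{-j}$, so that $\langle v,\alpha*u\rangle=\langle\alpha,v*\tilde u\rangle$. On $\Sigma'\times\Sigma'$,

$$\|v*\tilde u-v_1*\tilde u_1\|_2\le2\|v-v_1\|_*+2\|u-u_1\|_*.$$

Lemma 2(a) and (9) now give the second part of (11). ∎

If $\rho>1/(6R)$, then (10) already yields

$$\beta_K(\mathbf X)\lessapprox R\sqrt{\rho Kd}. \tag{12}$$

From now on we assume $\rho\le1/(6R)$.

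**Step 3: Heavy translates.** Let $T$ be the support of $\xi$. For $S\subset\Gamma$ and $g\in G$, define

$$f_S(g)=|S\cap(g-T)|+|S\cap(g+T)|,\qquad J(S)=\{g:f_S(g)>\tau\}.$$

**Lemma 4:** With probability at least $1-e^{-10\lambda}$, for all $S\subset\Gamma$, all $J\subset G$ with $|J|\le R$, and all integers $r\ge1$,

$$\sum_{g\in J}f_S(g)\le r|S|+2R\min\{|S|,\ 2N(2R\rho)^{r+1}\}+\tau. \tag{13}$$

On this event, $|J(S)|<R$ whenever $|S|\le2K\lambda$.

*Proof.* The left side of (13) equals $\sum_{j\in S}\deg(j)$, where

$$\deg(j)=\sum_{g\in J}(\eta_{g-j}+\eta_{j-g})\le2R.$$

So it suffices to count the $j\in\Gamma$ with $\deg(j)>r$, for $r<2R$.

The $2|J|$ indices $\pm(g-j)$ are distinct unless $2j=g+g'$ for some $g,g'\in J$. Since $G$ has at most two cyclic factors, there are at most $4R^2$ such $j$. Every other $j$ satisfies $\Pr(\deg(j)>r)\le(2R\rho)^{r+1}$.

Each $j$ shares an index with fewer than $4R^2$ other elements of $\Gamma$. Greedy coloring therefore splits the events $\{\deg(j)>r\}$ into $4R^2$ classes of independent events. Lemma 1(b) with $s=20R\lambda$ gives

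$$\#\{j\in\Gamma:\deg(j)>r\}\le2N(2R\rho)^{r+1}+84R^3\lambda.$$

The probability that this fails for some $J$ and $r$ is at most $8R^3e^{-18R\lambda}\le e^{-10\lambda}$. Since $168R^4\lambda\le R^5\le\tau$, we obtain (13).

Suppose now that $|S|\le2K\lambda$ and $J(S)$ contains $R$ elements. Apply (13) to these elements with $r=\lceil\lambda\rceil$. As $2R\rho\le1/3$, we have $N(2R\rho)^{r+1}\le1$. Thus

$$12K\lambda^2\le R\tau\le4K\lambda^2+4R+\tau\le4K\lambda^2+2K,$$

which is impossible. ∎

**Step 4: The light part.** A *quadruple* is a tuple $(t,j,t',j')\in G^4$ with $t+j=t'+j'\in\Omega$. Its *row* is $t+j$, and its *offset* is $j'-t=j-t'$. For $J\subset G$, define

$$F_J(\alpha,x;\alpha',u)=\sum\alpha_tx_j\alpha'_{t'}u_{j'},$$

where the sum is over the quadruples whose row and offset both lie outside $J$. This form is unchanged when $(\alpha,x)$ and $(\alpha',u)$ are exchanged. It equals $\langle\alpha,w(J,x,u)\rangle$, where

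$$w(J,x,u)_t=\sum_{j,j'}x_ju_{j'}\,\alpha'_{t+j-j'}\,\mathbf 1[t+j\in\Omega\setminus J]\,\mathbf 1[j'-t\notin J]. \tag{14}$$

Let $T'$ be the support of $\alpha'$. Call $(J,x,u)$ *admissible* if $x,u\in\Sigma'$, $|J|\le R$, and for every $g\notin J$ each of the sets $g-T'$ and $g+T'$ contains at most $\tau$ points of $\operatorname{supp}x\cup\operatorname{supp}u$. Admissibility depends on $\alpha'$ but not on $\alpha$.

**Lemma 5:** Fix $\alpha'\in\{0,\pm1\}^G$ satisfying (11), and let $(J,x,u)$ be admissible.

(a) We have $\|w(J,x,u)\|_\infty\lessapprox\sqrt K$.

(b) Any $2K$-sparse vectors $x',u'$ satisfy

$$\|w(J,x',u')\|_2\lessapprox\big(\sqrt d\,\|x'\|_*+R\|x'\|_1\big)\|u'\|_2.$$

(c) Let $R\le k\le\tau$, and let $x',u'$ be independent $k$-samples of $x,u$. With probability at least $1-e^{-15\lambda}$,

$$\|w(J,x',u')-w(J,x,u)\|_\infty\lessapprox b/k.$$

*Proof.* Fix $t$ and write (14) as $x^{\mathsf T}Qu$, where the rows of $Q$ are indexed by $\operatorname{supp}x$ and the columns by $\operatorname{supp}u$. The matrix $Q$ comes from a submatrix of $(\alpha'_{i-j'})$ of size at most $2K\times2K$ by setting some rows and columns to zero. So (11) gives $\|Q\|\lessapprox\sqrt K$, which proves (a).

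For (b), write $\mathbf 1[j'-t\notin J]=1-\sum_{h\in J}\mathbf 1[j'=t+h]$. The term $1$ contributes the convolution of $\tilde x'$ with $(\alpha'*u')_{\Omega\setminus J}$. By (11) its norm is $\lessapprox\|x'\|_*\sqrt d\,\|u'\|_2$. Each $h\in J$ contributes a vector whose coordinate $t$ has modulus at most $\|x'\|_1|u'_{t+h}|$. This proves (b).

For (c), a nonzero entry $Q_{jj'}$ requires $j'\in(t+j)-T'$ with $t+j\notin J$. It also requires $j\in(j'-t)+T'$ with $j'-t\notin J$. By admissibility, every row and column of $Q$ has at most $\tau$ nonzero entries. Hence $Qu$ and $Q^{\mathsf T}x$ have Euclidean norm $\lessapprox\sqrt K$ and supremum norm at most $2\sqrt\tau$.

Apply (7) to $u'$, testing against $Q^{\mathsf T}x$ and against each row of $Q$. Since $k\le\tau$ and $K/k\le\tau$,

$$|x^{\mathsf T}Q(u'-u)|\lessapprox\sqrt{K/k}+b/k\le2b/k,$$

$$\|Q(u'-u)\|_\infty\lessapprox\sqrt{\tau/k}+\sqrt K/k\le2\sqrt{\tau/k}.$$

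As $Q$ has at most $2K$ rows, it follows that $\|Qu'\|_2\lessapprox b/\sqrt k$ and $\|Qu'\|_\infty\lessapprox\sqrt\tau$. Now condition on $u'$ and apply (7) to $x'$. This gives $|(x'-x)^{\mathsf T}Qu'|\lessapprox b/k$.

Adding the two errors proves the bound in coordinate $t$. Over all $t$, the failure probability is at most $|G|(|G|+2)e^{-20\lambda}\le e^{-15\lambda}$. ∎

For each power of two $k$ with $R\le k\le\tau$, fix a nonrandom net of $\Sigma$ from Step 1. Let $\pi_kx\in\Sigma$ be a net point nearest to $x\in\Sigma$. Put $\pi_{R/2}x=0$, $\pi_{2\tau}x=x$ and $\Delta_kx=\pi_kx-\pi_{k/2}x$. Then $\Delta_kx\in\Sigma'$, and

$$\|\Delta_kx\|_*\lessapprox\sqrt{RK/k}\quad(R\le k\le\tau),\qquad\|\Delta_{2\tau}x\|_*\lessapprox\sqrt{K/\tau}. \tag{15}$$

There are at most $2\lambda$ levels $k=R,2R,\dots,2\tau$.

**Lemma 6:** Let $\alpha,\alpha'$ be independent generators. With probability at least $1-e^{-9\lambda}$,

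$$|F_J(\alpha,\Delta_kx;\alpha',u)|\lessapprox b+R\sqrt{\rho Kd} \tag{16}$$

for all $x\in\Sigma$, all levels $k$, both $u\in\{\pi_kx,\pi_{k/2}x\}$, and all $J$ for which $(J,\Delta_kx,u)$ is admissible.

*Proof.* Condition on a value of $\alpha'$ satisfying (11). Write the bound in Lemma 5(c) as $b_1/k$, where $b_1\lessapprox b$. Let $\mathcal V$ be the set of vectors within supremum distance $b_1/\tau$ of $w(J,x,u)$ for some admissible triple.

For each power of two $s\in[R,\tau]$, there are at most $e^{2R\lambda}e^{6s\lambda}\le e^{8s\lambda}$ choices of $J$ and two $s$-samples. By Lemma 5(c), $\mathcal V$ is therefore covered by $e^{8s\lambda}$ supremum-norm balls of radius $2b_1/s$. By Lemma 5(a) and (6), every element of $\mathcal V$ has supremum norm $\lessapprox b/R$.

We first prove a bound for finite sets. Let $k\in[R,\tau]$ be a power of two. Let $\mathcal W\subset\mathcal V$ be a set, not depending on $\alpha$, of at most $e^{9k\lambda}$ vectors with Euclidean norm at most $\theta$. We claim that, with probability at least $1-e^{-20\lambda}$,

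$$\max_{w\in\mathcal W}|\langle\alpha,w\rangle|\lessapprox\theta\sqrt{\rho k}+b. \tag{17}$$

For $s=R,2R,\dots,k$, choose one point of $\mathcal W$ in each covering ball that meets $\mathcal W$. This assigns to each $w\in\mathcal W$ a point $w^{(s)}\in\mathcal W$ with $\|w-w^{(s)}\|_\infty\le4b_1/s$. Put $w^{(R/2)}=0$ and $w^{(2k)}=w$.

For $s=R,\dots,2k$, the difference $v=w^{(s)}-w^{(s/2)}$ takes at most $e^{16s\lambda}$ values. It satisfies $\|v\|_2\le2\theta$ and $\|v\|_\infty\lessapprox b/s$. By Lemma 1(a), for each value, except with probability $e^{-20s\lambda}$,

$$|\langle\alpha,v\rangle|\le C\big(\theta\sqrt{\rho s\lambda}+s\lambda\|v\|_\infty\big).$$

A union bound and summation over $s$ prove (17). Two situations remain.

*Situation 1: $k\le\tau$.* Let $\mathcal W$ consist of all the vectors $w(J,\Delta_kx,u)$ occurring in the statement. Each is determined by $J$, two net points and the choice of $u$, so $|\mathcal W|\le e^{9k\lambda}$. By Lemma 5(b), (15) and $k\le d$, we may take

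$$\theta\lessapprox\sqrt{dRK/k}+R\sqrt K\le2R\sqrt{dK/k}.$$

Now (17) gives (16).

*Situation 2: $k=2\tau$.* Put $y=\Delta_{2\tau}x$, and let $y',u'$ be independent $\tau$-samples of $y,u$. Call an outcome *good* if both samples satisfy (8) and

$$\|w(J,y',u')-w(J,y,u)\|_\infty\le b_1/\tau.$$

This notion does not depend on $\alpha$, and an outcome is good with probability at least $1-e^{-14\lambda}$. A good outcome satisfies

$$\|y'\|_*\lessapprox\sqrt{K/\tau}\le\sqrt R,\qquad\|y'\|_1\le4\sqrt d,\qquad\|u'\|_2\le1+\|u'-u\|_*\lessapprox\sqrt{K/\tau}.$$

Let $\mathcal W$ consist of the vectors $w(J,y',u')$ arising from all good outcomes, for all $x,u,J$ in the statement. Then $\mathcal W\subset\mathcal V$ and $|\mathcal W|\le e^{8\tau\lambda}$. Lemma 5(b) allows $\theta\lessapprox R\sqrt{dK/\tau}$. So (17), with $k=\tau$, bounds $|F_J(\alpha,y';\alpha',u')|$ as in (16) for all good outcomes simultaneously.

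By bilinearity and independence of the samples, $F_J(\alpha,y;\alpha',u)$ is the expectation of $F_J(\alpha,y';\alpha',u')$ over the samples. The latter always has modulus at most $M\|y'\|_1\|u'\|_1\le16MK$. The outcomes that are not good thus contribute at most $16MKe^{-14\lambda}\le1$. This proves (16).

The total failure probability is at most $e^{-10\lambda}+2\lambda e^{-20\lambda}\le e^{-9\lambda}$. ∎

**Step 5: Completion of the proof.** Label the elements of $G$ by distinct vectors in $\mathbb F_2^q$, where $2^q<2|G|$. Let $U\subset G$ run over the zero sets of all affine functions $\mathbb F_2^q\to\mathbb F_2$, counted with multiplicity. This family has fewer than $4|G|$ members and is closed under complements. For $t\ne t'$, exactly a quarter of its members contain $t$ but not $t'$.

For each $U$, the vectors $\xi\mathbf 1_U$ and $\xi\mathbf 1_{U^c}$ are independent generators. With probability at least $1-e^{-\lambda}$, the conclusion of Lemma 4 holds, and that of Lemma 6 holds for all these pairs. We work on this event.

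Let $x\in\Sigma$. Let $S$ be the union of the supports of all the $\pi_kx$, and put $J=J(S)$. Since $|S|\le2K\lambda$, we have $|J|<R$. Expanding the square gives

$$\|\mathbf Xx\|_2^2-\sum_jD_jx_j^2=\sum_{\text{quadruples with }t\ne t'}\xi_tx_j\xi_{t'}x_{j'}. \tag{18}$$

The terms whose row or offset lies in $J$ have total modulus at most

$$\sum_{g\in J}\Big[\Big(\sum_j\eta_{g-j}|x_j|\Big)^2+\Big(\sum_j\eta_{j-g}|x_j|\Big)^2\Big]\le\sum_{g\in J}f_{\operatorname{supp}x}(g),$$

by the Cauchy–Schwarz inequality. We bound this by (13), applied to $\operatorname{supp}x$, which has at most $K$ elements.

The remaining terms of (18) sum to four times the average over $U$ of $F_J(\alpha,x;\alpha',x)$, where $\alpha=\xi\mathbf 1_U$ and $\alpha'=\xi\mathbf 1_{U^c}$. By telescoping and symmetry,

$$F_J(\alpha,x;\alpha',x)=\sum_k\big[F_J(\alpha,\Delta_kx;\alpha',\pi_kx)+F_J(\alpha',\Delta_kx;\alpha,\pi_{k/2}x)\big].$$

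Both generators are supported in $T$, and all the signal vectors are supported in $S$. By the definition of $J(S)$, every triple here is admissible, so Lemma 6 applies. Altogether, for an absolute constant $C_1$,

$$\beta_K(\mathbf X)\le rK+4R\min\{K,N(2R\rho)^{r+1}\}+\lambda^{C_1}\big(b+R\sqrt{\rho Kd}\big). \tag{19}$$

By (12), this bound also holds when $\rho>1/(6R)$.

Take $R$ to be the least power of two with $R\ge100\lambda^{2C_1+2}\varepsilon^{-2}$. By (6), $\lambda^{C_1}b\le\varepsilon K$. Choose $C_0$ so large that $(\lambda/\varepsilon)^{C_0}\ge R^6$. Then $K\ge\Lambda\ge R^6$, as required, and (19) implies (5). This proves Theorem 1. ∎

### 3.3 Sufficient Conditions for the RIP

We first treat the matrix of [7].

**Theorem 2:** There is an absolute constant $C$ with the following property. Let $\mathbf\Phi$ be either version of the matrix in Definition 2. Let $0<\delta<1$ and $\lambda\ge\max\{2,\ln N\}$, and suppose that

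$$K\le\frac{\delta H}{100},\qquad H\ge\frac{\lambda^C}{\delta^2},\qquad l\ge\frac{\lambda^CK}{\delta^2},\qquad W\ge C\lambda\Big(\frac K\delta+\frac1{\delta^2}\Big). \tag{20}$$

Then $\delta_K(\mathbf\Phi)\le\delta$ with probability at least $1-e^{-\lambda}$.

*Proof.* We begin with the single block $\mathbf A$. Put $\Lambda=\lceil(7\lambda)^{C_0}\rceil$ and $K'=\max\{K,\Lambda\}$. For large $C$, (20) and $l\ge H$ give

$$K'\le\delta H/100,\qquad\Lambda^2\sqrt{K'/l}\le\delta/100.$$

Divide the rows of $\mathbf A$ into consecutive groups of $l$ rows, the last possibly shorter. Each group occupies fewer than $2l$ columns, and each column is occupied by at most two groups. The resulting submatrices $\mathbf A_g$ therefore satisfy $\beta_K(\mathbf A)\le2\max_g\beta_{K'}(\mathbf A_g)$. By the Toeplitz structure, at most two of them are distinct.

Temporarily let the entries of $a$ be independent, each nonzero with probability $\rho=(H-2)/(l-2)$. Then $\mathbf A_g$ is a sparse convolution matrix on $\mathbb Z_n$ with $M=l$, fewer than $2l$ columns, and $H-2\le d\le H$. Apply Theorem 1 with $r=\varepsilon=1$ and with $7\lambda$ in place of $\lambda$. Bounding the minimum in (5) by the geometric mean gives

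$$\beta_{K'}(\mathbf A_g)\le2K'+3\Lambda^2H\sqrt{K'/l}\le\delta H/20$$

for all $g$, except with probability $2e^{-7\lambda}$.

Definition 2 is recovered by conditioning on both end entries and exactly $H-2$ others being nonzero. Since $H-2$ is a mode of the relevant binomial distribution, this event has probability at least $\rho^2/(l-1)\ge e^{-3\lambda}$. Hence, under Definition 2 and except with probability $2e^{-4\lambda}$,

$$\beta_K(\mathbf A)\le\delta H/10. \tag{21}$$

Fix such an $a$ and consider the shifts. The squared column norms $D_j$ of $\mathbf A$ lie in $[0,H]$ and have average $mH/n$. For fixed $q$, the $W$ shifts $c_{p-q}$ are independent. By Lemma 1(a) and (20), except with probability $e^{-3\lambda}$,

$$\Big|\frac1{HW}\sum_pD_{j+c_{p-q}}-\frac mn\Big|\le\frac\delta{10}\quad\text{for all }q,j. \tag{22}$$

Say that distinct columns $(q,j)$ and $(q',j')$ *collide* in block row $p$ if $j+c_{p-q}=j'+c_{p-q'}$. This is impossible when $q=q'$. Otherwise it has probability $1/n$, and each of these $W$ events shares a shift with at most two others. Apply Lemma 1(b) with three classes and $s=6\lambda$. Except with probability $3N^2e^{-6\lambda}\le e^{-3\lambda}$, the number of collisions of every pair is at most

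$$2W/n+18\lambda\le\frac{\delta W}{20K}. \tag{23}$$

Let $x$ be a $K$-sparse unit vector, and put $y_p=\sum_{q,j}x_{q,j}e_{j+c_{p-q}}$. Each $y_p$ is $K$-sparse, and

$$\|\mathbf\Phi x\|_2^2=\frac n{mHW}\sum_p\|\mathbf Ay_p\|_2^2.$$

Since $\|x\|_1^2\le K$, expanding the squares and using (22) and (23) gives

$$\frac1W\sum_p\|y_p\|_2^2\le2,\qquad\Big|\frac1{HW}\sum_{p,j}D_j(y_p)_j^2-\frac mn\Big|\le\frac\delta{10}+\frac\delta{20}.$$

With (21) and $n\le2m$, we obtain $|\|\mathbf\Phi x\|_2^2-1|\le2(3\delta/20+\delta/5)\le\delta$. The failure probabilities sum to less than $e^{-\lambda}$. ∎

For the matrices of Definition 1, put

$$\kappa=\frac{\ln(N/K)}{\ln(M/K)}.$$

**Theorem 3:** There is an absolute constant $C$ with the following property. Let $\mathbf X$ be homogeneous, with $M\le N$. Let $0<\delta<1$ and $\lambda\ge\max\{2,\ln|G|\}$, and suppose that

$$M\ge\lambda^C\delta^{-2}K,\qquad d\ge\max\{10\kappa K/\delta,\ \lambda^C\delta^{-2}\}. \tag{24}$$

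Then $\delta_K(\mathbf X/\sqrt d)\le\delta$ with probability at least $1-2e^{-\lambda}$.

*Proof.* By Lemma 1(a), except with probability $e^{-\lambda}$,

$$\max_j|D_j-d|\le C(\sqrt{d\lambda}+\lambda). \tag{25}$$

Under (24) this is at most $\delta d/4$.

Put $\Lambda=\max\{4,\lceil\lambda^{C_0}\rceil\}$ and $K'=\max\{K,\Lambda\}$. Since $M\ge d$, (24) gives $K'\le d$ and $M\ge\Lambda^6\delta^{-2}K'$. Apply Theorem 1 to $K'$ with $\varepsilon=1$. The last term in (5) is at most $\delta d/4$. By (4), it remains to bound the sum of the first two terms by $\delta d/2$.

If $d\ge4\Lambda K'/\delta$, take $r=1$. The sum is then at most $(2+\Lambda)K'\le\delta d/2$. By (24), this case always applies when $K'>K$.

Otherwise $K'=K$, and

$$\Lambda\rho\le\frac{4\Lambda^2K}{\delta M}\le\sqrt{K/M}.$$

Take $r=\lceil2\kappa\rceil$. Then $N(\Lambda\rho)^r\le K$, so the second term in (5) is at most $\Lambda K\sqrt{K/M}\le K$. Since $\kappa\ge1$, the sum is at most $(r+2)K\le5\kappa K\le\delta d/2$. ∎

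## 4 Performance Analysis of the Matrices

### 4.1 A Lower Bound for All Real Matrices

**Lemma 7:** Let $\mathbf\Psi$ be a real $M\times N$ matrix with unit columns, each of weight at most $d_0$, and suppose $\delta_K(\mathbf\Psi)\le1$. Let $0<\varepsilon<1$ and $N\ge8M/\varepsilon$. Let $r$ be an integer with $1\le r\le\varepsilon K/8$, and suppose that

$$q_0=\frac N2\Big(\frac{\varepsilon K}{16M}\Big)^r\ge K.$$

Then

$$\delta_K(\mathbf\Psi)\ge(K-1)\Big(\frac{(1-\varepsilon)r}{d_0}-\frac1{q_0-1}\Big). \tag{26}$$

*Proof.* Any $K$ entries of a row have sum of squares at most $2$, as one sees by testing the RIP on the vector formed by those entries. Call an entry *large* if its square exceeds $2/K$. Each row has fewer than $K$ large entries, so the squares of all large entries sum to at most $2M$. Thus in at least $N/2$ columns, the large entries contribute at most $\varepsilon/2$ to the squared norm.

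In such a column, the entries with square below $(1-\varepsilon)/d_0$ contribute at most $1-\varepsilon$. The entries with square in $[(1-\varepsilon)/d_0,\,2/K]$ therefore contribute at least $\varepsilon/2$. There are at least $\varepsilon K/4$ of them, and they form at least $(\varepsilon K/8)^r$ ordered $r$-tuples of distinct entries.

There are at most $(2M)^r$ ordered $r$-tuples of rows with signs. Hence some $q\ge q_0$ columns have, on the same $r$ rows, matching signs and squared entries at least $(1-\varepsilon)/d_0$.

Let $v_1,\dots,v_q$ be these columns with the $r$ rows deleted. From $\|\sum_iv_i\|_2^2\ge0$ we get $\sum_{i\ne j}\langle v_i,v_j\rangle\ge-q$. The mean inner product of two distinct full columns in this family is therefore at least

$$\frac{(1-\varepsilon)r}{d_0}-\frac1{q-1}.$$

Let $x$ equal $K^{-1/2}$ on a uniformly random set of $K$ of these columns and zero elsewhere. Then $\mathrm E\|\mathbf\Psi x\|_2^2-1$ is $K-1$ times that mean, which proves (26). ∎

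**Theorem 4:** Let $0<\delta\le1/3$, $K\ge16\ln N$, $M\ge K/\delta$ and $N\ge64M/\delta$. Every real $M\times N$ matrix with $\delta_K\le\delta$ has a column of weight at least $\kappa K/(240\delta)$.

*Proof.* After the columns are normalized, the restricted isometry constant is at most $2\delta/(1-\delta)\le3\delta\le1$. Use Lemma 7 with $\varepsilon=1/2$ and

$$r=\Big\lfloor\frac{\ln(\delta N/(2K))}{\ln(32M/K)}\Big\rfloor.$$

The hypotheses give $1\le r\le\ln N\le K/16$ and $q_0\ge K/\delta$. So (26) yields $3\delta\ge(K-1)r/(2d_0)-\delta$, and hence $d_0\ge rK/(16\delta)$. Finally, since $M/K\ge1/\delta\ge3$,

$$\ln(N/K)\le(r+2)\ln(32M/K)\le15r\ln(M/K).$$

Thus $r\ge\kappa/15$. ∎

### 4.2 The Exact Constant at Polynomial Sizes

**Theorem 5:** Fix $0<\delta<1$ and $1<\mu<\nu$ such that $(\nu-1)/(\mu-1)$ is not an integer, and let $r$ be its integer part. Let $K\to\infty$ with $M=K^{\mu+o(1)}$ and $N=K^{\nu+o(1)}$.

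(a) Every real $M\times N$ matrix with unit columns and $\delta_K\le\delta$ has a column of weight at least $(1-o(1))\,rK/\delta$.

(b) Let $\mathbf X$ be homogeneous, with $|G|\le K^{O(1)}$ and $d=(1+o(1))\,rK/\delta$. Then, in probability,

$$\max_j|D_j/d-1|\to0,\qquad\delta_K(\mathbf X/\sqrt d)\to\delta.$$

*Proof.* The choice of $r$ gives

$$\nu-(r+1)(\mu-1)<1<\nu-r(\mu-1). \tag{27}$$

For (a), fix $\varepsilon\in(0,1)$. In Lemma 7 we have $q_0=K^{\nu-r(\mu-1)+o(1)}$, so $K/q_0\to0$. All hypotheses of that lemma hold for large $K$, and it gives

$$\delta\ge(1-\varepsilon)(K-1)r/d_0-o(1).$$

Since $\varepsilon$ is arbitrary, (a) follows.

For (b), take $\lambda=\ln|G|$, $\varepsilon=1/\lambda$ and $\Lambda=\lambda^{2C_0}=K^{o(1)}$. The first limit follows from (25). For large $K$ we have $\Lambda\le K\le d$, so Theorem 1 applies. Since $\rho=K^{1-\mu+o(1)}$, (27) shows that the second term in (5) is $o(K)$. The third term is $o(K)$ because $\mu>1$. Thus $\beta_K(\mathbf X)\le(r+o(1))K$, and (4) gives $\delta_K(\mathbf X/\sqrt d)\le\delta+o(1)$, with probability tending to one.

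For the reverse inequality, note that $D_j$ is also the weight of column $j$. On the event (25), all weights are $(1+o(1))rK/\delta$, and normalizing the columns of $\mathbf X/\sqrt d$ changes $\delta_K$ by $o(1)$. Part (a), applied with any fixed $\delta'\in(0,\delta)$, shows that the normalized matrix has $\delta_K>\delta'$ for large $K$. ∎

The least possible maximum column weight in this regime is therefore $(1+o(1))rK/\delta$. For example, when $M\approx K^{3/2}$ and $N\approx K^{11/5}$, about $2K/\delta$ nonzero entries per column are necessary for any matrix with unit columns, and sufficient for a random Toeplitz matrix.

### 4.3 Limits of the Shifted Block Matrix

**Proposition 1:** The matrix of Definition 2 has the following properties.

(a) For $K\le H$, we have $\mathrm E\,\delta_K(\mathbf\Phi)\ge(K-1)/H$.

(b) Every realization satisfies $\delta_K(\mathbf\Phi)\ge\min\{K,L\}/W-1$.

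*Proof.* (a) Let $x$ be supported in the first block column, with $x_j=a_j/\sqrt K$ at the first $K$ nonzero positions of $a$. Extend $a$ by zeros to $\mathbb Z_n$. Averaging over the shifts gives

$$\mathrm E\|\mathbf\Phi x\|_2^2=\frac1H\,\mathrm E\sum_{i\in\mathbb Z_n}\Big(\sum_ja_{j-i}x_j\Big)^2.$$

In the expanded sum, the diagonal terms total $H$, and the off-diagonal terms with $i=0$ total $K-1$. Given the support of $a$, each remaining term is a nonnegative multiple of a product of signs, so its expectation is nonnegative. This proves (a).

(b) Since $l\le m$, some column of $\mathbf A$ has weight $H$. It appears in every block of the first block row. Put $K_1=\min\{K,L\}$, and let $x$ equal $K_1^{-1/2}$ at $K_1$ of these positions. The first block row alone gives $\|\mathbf\Phi x\|_2^2\ge K_1/W$. ∎

We always have $\delta_K(\mathbf\Phi)\le2K$. So for $K\le H$, part (a) shows that $\delta_K(\mathbf\Phi)\le\delta$ can hold with probability $1-N^{-2}$ only if $K\le\delta H+3$. The first condition in (20) is thus optimal up to its constant. Part (b) shows that $\delta_K(\mathbf\Phi)<1$ requires $W>\min\{K,L\}/2$, however large $H$ is.

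## 5 Conclusion

Separating a few heavy translates from the rest of the Gram matrix removes the logarithmic loss from the main term of the RIP estimate for sparse random convolutions. Under (20), the shifted block matrix generated by $H$ signs has the RIP of order proportional to $\delta H$. Under the hypotheses of Theorems 3 and 4, sparse Toeplitz and circulant matrices have the optimal column weight up to a constant factor. At the polynomial sizes of Theorem 5, they also have the optimal leading constant.

The power of the logarithm in the row condition has not been optimized, and we claim no improvement in the number of rows for dense generators. The exact constant when $(\nu-1)/(\mu-1)$ is an integer is not determined here.
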